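# The Price of Convergence in Norm-Product Belief Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The norm-product algorithm of Hazan and Shashua converges once the entropy approximation is written as a nonnegative combination of joint, singleton and conditional entropies. On tree-reweighted (TRW) free energies it was observed to be slower than tree-reweighted belief propagation (TRBP), and its complexity was left open. We study its sum-product branch on pairwise models with bounded degrees, alphabets and log-potentials, and with edge weights bounded away from 0 and 1. We show that the complexity is governed by one combinatorial quantity, the concavity margin $\tau$ of the free energy. With a suitable combination, $O(\tau^{-1}\log(1/\delta))$ sweeps give a dual error of $\delta$ per node. Conversely, on an open set of four-label models every combination and every node order needs $\Omega(1/\tau)$ sweeps, while TRBP halves its error in each sweep. Every TRW free energy on $n$ nodes has $\tau=1/n$, so in this setting the convergence guarantee costs a factor of $\Theta(n)$. For small margins we also show that every model has starting points from which adaptive scheduling does not help. Finally, we bound the asymptotic rate for all positive pairwise potentials on any graph with more edges than nodes. For uniform spanning tree weights on grids and complete graphs, with a fixed alphabet, the convergence factor per sweep is at least $1-O(1/n)$.

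## I. Introduction

Belief propagation estimates the marginals of a graphical model by passing messages along the edges of its graph. Its fixed points are stationary points of the Bethe free energy, which is in general non-convex. Convex free energies, notably the TRW free energy of Wainwright, Jaakkola and Willsky [12], have a unique minimizer. Convexity alone, however, does not make the corresponding updates, known as sum-TRBP, converge [3].

Hazan and Shashua [4] obtained convergence by changing how the free energy is written. Following Heskes [5], they represent the entropy as a nonnegative combination of joint, singleton and conditional entropies. Block coordinate optimization of the resulting dual has closed-form steps. For the estimation of marginals these steps form the *convex-sum-product* algorithm.

One free energy has many representations, and each gives a different algorithm. In the experiments of [4], convex-sum-product was slower than sum-TRBP on the same TRW free energy. For the max-product versions on a $10\times10$ grid, the reported averages were 6400 iterations against 430. The complexity of the method was left as an open problem. It is natural to hope that a better representation, or a better schedule, would recover the lost speed.

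In this paper we show that, for pairwise models of bounded degree with edge weights bounded away from 0 and 1, neither does. The coefficients of the joint entropies act as step sizes, and all edges must draw them from a common budget. For a TRW free energy the budget equals one, whatever the size of the graph. On a tree the budget can be arranged so that it does no harm. With fractional edge weights a node must balance information between two or more of its edges, and it can do so only at the speed the budget allows. We prove lower bounds of this kind and an upper bound with the same dependence on the budget.

Earlier analyses give upper bounds for representations without conditional entropies. These include the linear rate with unspecified constants that [4] derives from Luo and Tseng [9], and the explicit rates for smoothed LP duals of Meshi, Jaakkola and Globerson [10] and of Lee, Pacchiano and Jordan [6]. The closest precursor of our lower bounds is the oriented-tree algorithm of Globerson and Jaakkola [3]. Its convergence proof asks for a step size below the root probabilities, which sum to one. That is a sufficient condition for a different algorithm, and it does not bound what the best representation can do.

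Our margin is the slack in the concavity conditions of [5], which Loh and Wibisono [7] proved necessary. The related modulus of strong convexity of TRW and counting-number free energies was studied by London, Huang and Getoor [8]. We know of no earlier lower bound that holds for all representations.

Sections II–V give the setup, the statements and the short arguments. The longer proofs are in the appendices.

## II. Notations, Problem Setup and Background

Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes and $m$ edges. Let $N(i)$ be the set of edges at node $i$, and $E(U)$ the set of edges inside $U\subseteq V$. Each variable takes $q\ge2$ values, and
$$p(\mathbf x)=\frac1Z\exp\Big(\sum_i\theta_i(x_i)+\sum_\alpha\theta_\alpha(\mathbf x_\alpha)\Big),$$
with all $\theta$ finite. Our $\theta$ has the opposite sign to that of [4]. When $i$ and $\alpha\in N(i)$ are given, $j$ denotes the other endpoint of $\alpha$. We write $\|g\|=\max g-\min g$. Messages, and identities between them, are understood up to additive constants.

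Given edge weights $\rho_\alpha\in(0,1]$, the variational program maximizes $\theta^\top b+\tilde H(b)$ over locally consistent beliefs, where
$$\tilde H(b)=\sum_\alpha\rho_\alpha H(b_\alpha)+\sum_i\Big(1-\sum_{\alpha\in N(i)}\rho_\alpha\Big)H(b_i).\tag{1}$$
The weights are *TRW weights* if they are the edge probabilities of a random spanning tree. For an edge set $F$ we write $\rho(F)=\sum_{\alpha\in F}\rho_\alpha$.

**Definition 1 (Representation).** A representation of $\rho$ consists of numbers $c_\alpha>0$ and $c_i,c_{i\alpha}\ge0$ with
$$c_\alpha+c_{i\alpha}+c_{j\alpha}=\rho_\alpha,\qquad c_i+\sum_{\alpha\in N(i)}(c_\alpha+c_{j\alpha})=1.\tag{2}$$

These equations say that
$$\tilde H=\sum_\alpha c_\alpha H(b_\alpha)+\sum_ic_iH(b_i)+\sum_{i,\alpha}c_{i\alpha}\big(H(b_\alpha)-H(b_i)\big),$$
which is the form required by the convergence theorem of [4]. We put
$$\hat c_{i\alpha}=c_\alpha+c_{i\alpha},\quad \hat c_i=c_i+\sum_{\alpha\in N(i)}c_\alpha,\quad \kappa_{i\alpha}=\frac{c_{i\alpha}}{\hat c_{i\alpha}},\quad\omega_\alpha=\kappa_{i\alpha}\kappa_{j\alpha}.$$

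### A. The algorithm and its dual

Write $\operatorname{smax}^c_x g=c\ln\sum_xe^{g(x)/c}$, read as a maximum when $c=0$. In terms of the logarithms $\nu_{i\alpha}(\mathbf x_\alpha)$ of its messages, convex-sum-product is the following.

> **Algorithm 1 (Convex-Sum-Product [4]).** Fix an order of the nodes and start from $\nu=0$. A *sweep* updates every node once, in this order. The update of node $i$ computes, for all $\alpha\in N(i)$,
> $$\mu_{i\alpha}=\operatorname{smax}^{\hat c_{i\alpha}}_{x_j}(\theta_\alpha+\nu_{j\alpha}),\qquad u_i=\frac1{\hat c_i}\Big(\theta_i+\sum_{\beta\in N(i)}\mu_{i\beta}\Big),$$
> $$\nu_{i\alpha}\leftarrow c_\alpha u_i-(1-\kappa_{i\alpha})\mu_{i\alpha}-\kappa_{i\alpha}(\theta_\alpha+\nu_{j\alpha}).\tag{3}$$

The beliefs are $b_i\propto e^{u_i}$ and $b_\alpha\propto\exp((\theta_\alpha+\nu_{i\alpha}+\nu_{j\alpha})/c_\alpha)$. The messages after $t$ sweeps are denoted by $\nu^t$. Each update minimizes the dual function
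$$\Phi(\nu)=\sum_\alpha\operatorname{smax}^{c_\alpha}_{\mathbf x_\alpha}(\theta_\alpha+\nu_{i\alpha}+\nu_{j\alpha})+\sum_i\operatorname{smax}^{c_i}_{x_i}\Big(\theta_i+\sum_{\alpha\in N(i)}\operatorname{smax}^{c_{i\alpha}}_{x_j}(-\nu_{i\alpha})\Big)\tag{4}$$
over the messages of one node. The minimum of $\Phi$ is the value of the variational program [4]. We measure the error by the dual gap $\Gamma(\nu)=\Phi(\nu)-\min\Phi$.

When a representation exists, the optimal beliefs $b^*$ are unique and positive, because of the terms $c_\alpha H(b_\alpha)$. Their Lagrange conditions take the familiar form [12]
$$\ln b_i^*=\theta_i+\sum_{\alpha\in N(i)}\rho_\alpha y_{i\alpha},\qquad y_{i\alpha}=\ln\sum_{x_j}e^{\theta_\alpha/\rho_\alpha+\ln b_j^*-y_{j\alpha}},\tag{5}$$
$$\ln b^*_\alpha=\theta_\alpha/\rho_\alpha+(\ln b_i^*-y_{i\alpha})+(\ln b_j^*-y_{j\alpha}).\tag{6}$$
Sum-TRBP iterates eqn. (5) on the variables $y$.

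### B. Assumptions

We call an instance *bounded* if all degrees are at most $d$, all $\rho_\alpha\ge\gamma>0$, and all $\|\theta_i\|,\|\theta_\alpha\|\le B$. The letter $K$ denotes constants that depend only on $d,\gamma,q,B$ and may change from line to line. In particular, $K$ never depends on $n$ or on the representation.

We call the weights *fractional* if $\gamma\le\rho_\alpha\le1-\gamma$ for all edges. For example, the uniform spanning tree weights of a square grid are effective resistances, and they lie in $[1/4,3/4]$.

## III. The Concavity Margin

**Definition 2 (Margin).** The concavity margin of $\rho$ is
$$\tau=\min_{\emptyset\ne U\subseteq V}\Big(1-\frac{\rho(E(U))}{|U|}\Big).$$
Throughout, $S$ denotes a set that attains the minimum.

The entropy (1) is concave over the consistent beliefs exactly when $\tau\ge0$ [7]. TRW weights satisfy $\rho(E(U))\le|U|-1$, with equality for $U=V$. Thus **every TRW free energy has $\tau=1/n$ and $S=V$.**

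**Claim 1 (Budget).** (a) Every representation satisfies, for all $U\subseteq V$,
$$\sum_{i\in U}c_i+\sum_{\alpha:\,\alpha\cap U\neq\emptyset}c_\alpha\le|U|-\rho(E(U)).$$
In particular $\tau>0$ and $\sum_{i\in S}\hat c_i\le2\tau|S|$.

(b) If $\tau>0$ and all degrees are at most $d$, there is a representation with $c_\alpha=\tau\rho_\alpha/d$.

**Proof:** (a) Sum the second equation of (2) over $i\in U$. An edge inside $U$ contributes $\rho_\alpha+c_\alpha$, and an edge leaving $U$ contributes at least $c_\alpha$.

(b) We have $\rho(E(U))\le(1-\tau)|U|$ for all $U$. By the max-flow min-cut theorem, the weights can be split as $\rho_\alpha=w_{i\alpha}+w_{j\alpha}$, with $w\ge0$ and $\sum_{\alpha\in N(i)}w_{j\alpha}\le1-\tau$. Put $c_{i\alpha}=(1-\tau/d)w_{i\alpha}$. Then $\sum_{\alpha\in N(i)}(c_\alpha+c_{j\alpha})\le1$, and we let $c_i$ be the remainder. ∎

Our first theorem is a complexity bound that holds from the first sweep on and allows conditional entropies.

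**Theorem 1 (Upper bound).** For every bounded instance, every representation and every node order,
$$\Gamma(\nu^t)\le Kn\exp\big(-t\min_\alpha c_\alpha/K\big).$$
With the representation of Claim 1(b) and $0<\delta<1$, a gap of at most $\delta n$ is reached within $K\tau^{-1}\ln(K/\delta)$ sweeps.

The proof is in Appendix B. The main difficulty is that log-beliefs can be as large as $1/c_\alpha$, so the beliefs do not stay uniformly away from zero. We show that the messages nevertheless remain bounded, uniformly over all representations.

## IV. Lower Bounds

### A. An exact formula

One component of the iteration can be solved in closed form. A *log-odds ratio* of an edge belief $b$ is a number of the form
$$\ln\frac{b(x,y)\,b(x',y')}{b(x,y')\,b(x',y)}.$$

**Proposition 1.** For every model, representation and order, after $t\ge1$ sweeps each log-odds ratio of $b_\alpha$ equals $1-\omega_\alpha^t$ times the corresponding ratio of $b^*_\alpha$.

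The proof is in Appendix B. As an example, take a square torus or a complete graph of degree $d\ge3$, with a uniform spanning tree and a uniform root. The conversion in Appendix D of [4] gives $c_\alpha=2/(dn)$ and $c_{i\alpha}=(n-2)/(dn)$. On every input, every nonzero log-odds ratio then has relative error exactly
$$(1-2/n)^{2t}.$$

This does not settle the question, because a representation can make $\omega_\alpha=0$ by setting one of $c_{i\alpha},c_{j\alpha}$ to zero. The following theorems cover all representations, including those chosen with knowledge of the potentials.

### B. Models that are hard for every representation

Each sweep computes two beliefs for an edge $\alpha$, one after the update of each endpoint. Let $\Delta_\alpha^t$ be their total variation distance in sweep $t$.

**Theorem 2 (Standard initialization).** For all $d,\gamma$ there is a constant $K$ with the following property. Let $G$ have degrees at most $d$, and let $\rho$ be fractional with $\tau>0$. Then there is a nonempty open set of models with $q=4$ and $B=1$, each of which satisfies:

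1. Every parallel sweep of sum-TRBP reduces the largest message error, measured by $\|\cdot\|$, by a factor of at least two.
2. For every representation, every node order and all $1\le t\le1/(K\tau)$,
$$\Gamma(\nu^t)\ge|S|/K\qquad\text{and}\qquad\sum_\alpha(\Delta^t_\alpha)^2\ge|S|/K.$$

The proof is in Appendix C. Theorems 1 and 2 match up to a factor logarithmic in $n/|S|$.

For fractional TRW weights they match up to a constant. With the best representation, reaching a small fixed gap per node takes $\Theta(n)$ sweeps in the worst case, that is, $\Theta(n^2)$ node updates. During the first $n/K$ sweeps, a constant fraction of the edge beliefs move by a constant amount within each sweep. Sum-TRBP reaches any fixed accuracy on the same models in $O(1)$ sweeps.

### C. The asymptotic rate on every model

The slowdown does not depend on a special choice of potentials. Let $R$ be the spectral radius of the Jacobian of one sweep at its fixed point, with messages taken modulo constants. This is the asymptotic convergence factor of Algorithm 1. The next theorem needs neither boundedness nor fractional weights.

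**Theorem 3 (Every model).** Suppose $m>n$, and let $\sigma=n-\rho(E)$. For every model, every representation and every node order,
$$1-R\le\frac{16(q+1)\,m\,\sigma}{(m-n)^2\min_\alpha\rho_\alpha}.$$

TRW weights have $\sigma=1$. For uniform spanning tree weights on a square grid or on a complete graph, the bound is $O(q/n)$, however weak or strong the interactions are.

### D. Arbitrary schedules

One may also abandon sweeps and choose the next node adaptively.

**Theorem 4 (Every schedule).** Consider a bounded instance with fractional weights and $\tau\le\gamma^2/(16d)$, and any representation. Arbitrarily close to the optimal messages there is a starting point $\nu^0$ with $\Gamma(\nu^0)>0$ such that every sequence of at most $|S|/(K\tau)$ node updates ends with
$$\Gamma\ge\Gamma(\nu^0)/K.$$

For TRW weights this is again $\Omega(n^2)$ updates, even for a scheduler that knows the solution.

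Theorems 3 and 4 are proved in Appendix D. Both rest on a dimension count: when edges outnumber nodes, many perturbations of the messages have first-order effects that cancel at every node.

## V. Two Special Settings

### A. The $L_2$ convex free energy

Appendix D of [4] proposes to approach the Bethe free energy by minimizing $\sum_\alpha(\rho_\alpha-1)^2$ over all weights that have a representation. On regular graphs this criterion drives the budget to zero.

**Proposition 2.** On a $d$-regular graph with $d\ge3$, the infimum of the $L_2$ criterion is not attained. Weights that have a representation and come within $\zeta\le1/(4d^2)$ of the infimum are fractional with $\gamma=1/(2d)$, and have $\tau\le3\zeta/(2n)$. For such weights Theorem 2 gives a lower bound of $n/(K\zeta)$ sweeps.

**Proof:** With $\sigma=n-\rho(E)$ we have
$$\sum_\alpha(\rho_\alpha-1)^2-m(1-2/d)^2=\sum_\alpha(\rho_\alpha-2/d)^2+2(1-2/d)\sigma.$$
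A representation forces $\sigma>0$, so the right side is positive. It tends to zero along constant weights increasing to $2/d$, and these have representations by Claim 1(b). If it is at most $\zeta$, then $|\rho_\alpha-2/d|\le1/(2d)$ and $\tau\le\sigma/n\le3\zeta/(2n)$. ∎

### B. Trees

A small budget does not by itself imply slowness. A tree with $\rho\equiv1$ also has $\tau=1/n$. The following shows that the assumption $\rho_\alpha\le1-\gamma$ cannot simply be dropped from Theorem 2.

**Proposition 3.** For every model on a tree with $\rho\equiv1$ and every $\delta>0$, some representation and order give $\Gamma(\nu^1)\le\delta$.

**Proof:** Root the tree and order children before parents. Let $\alpha$ join a node $i$ of depth $h$ to its parent $j$. Put $c_\alpha=\eta^h$, let $c_{i\alpha}$ be the sum of $c_\beta$ over all edges below $i$, and put $c_{j\alpha}=1-c_\alpha-c_{i\alpha}$. Set $c_i=0$ except at the root, where $c_i=1-\sum_\beta c_\beta$. For small $\eta$ this is a representation.

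As $\eta\to0$, the pair $(\kappa_{i\alpha},c_\alpha/\hat c_i)$ tends to $(0,1)$ on the edge from $i$ to its parent. It tends to $(1,0)$ on each edge $\beta=\{i,k\}$ to a child. The messages of the first sweep therefore converge to
$$\nu_{i\alpha}=\theta_i+\sum_{\beta=\{i,k\},\ k\text{ a child}}\ln\sum_{x_k}e^{\theta_\beta+\nu_{k\beta}},\qquad\nu_{i\beta}=-\theta_\beta-\nu_{k\beta}.$$
The first equation is exact variable elimination. In the limit every term of (4) vanishes except that of the root, which equals $\ln Z$. The function $\Phi$ is jointly continuous in $(c,\nu)$, and its minimum is $\ln Z$ because (1) is exact on a tree. ∎

## VI. Discussion

For bounded pairwise instances with fractional weights, the concavity margin determines the number of sweeps that convex-sum-product needs under its best representation, up to a logarithmic factor. The free energies favored in [4], TRW and the $L_2$ heuristic, have very small margins. For fractional TRW weights on graphs of bounded degree, tuning the representation or the node order improves the worst case by at most a constant factor over Claim 1(b).

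One remedy is to change the free energy. Multiplying the weights by $1-h$ gives a margin of at least $h$. Theorem 1 then gives a rate independent of $n$, for a different optimum. Another is to leave the single-node updates (3), as dual decomposition over trees does [2]. Our lower bounds do not apply to such methods.

We have not treated factors of higher arity, zero potentials or convex-max-product. In particular, the max-product iteration counts quoted in the introduction are not a consequence of our theorems. It remains open whether every representation of a fractional TRW entropy is also slow at zero temperature.

## Appendix A. The Dual Function

Define
$$\nu^*_{i\alpha}=\rho_\alpha(\ln b_i^*-y_{i\alpha})-c_{i\alpha}\ln b^*_\alpha.\tag{7}$$
For a bounded instance, eqn. (5) gives $\|y_{i\alpha}\|\le B/\gamma$. Hence all entries of $b^*$ are at least $1/K$, and $\|\nu^*_{i\alpha}\|\le K$.

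Eqns. (2), (5) and (6) give $\theta_\alpha+\nu^*_{i\alpha}+\nu^*_{j\alpha}=c_\alpha\ln b^*_\alpha$. They also give
$$-\nu^*_{i\alpha}=c_{i\alpha}\ln b^*_\alpha(x_j|x_i)+v_{i\alpha}(x_i),\qquad\theta_i+\sum_{\alpha\in N(i)}v_{i\alpha}=c_i\ln b_i^*,\tag{8}$$
where $v_{i\alpha}=\rho_\alpha y_{i\alpha}-\hat c_{j\alpha}\ln b_i^*$.

Let $\mathbb E$ denote expectation under $b^*$, and let $\mathbb E^c[X]=c\ln\mathbb E e^{X/c}$, read as a maximum when $c=0$. From now on $e=\nu-\nu^*$ is the message error. Substituting into (4) yields
$$\Phi(\nu)-\Phi(\nu^*)=\sum_\alpha\mathbb E^{c_\alpha}[e_{i\alpha}+e_{j\alpha}]+\sum_i\mathbb E^{c_i}\Big[\sum_{\alpha\in N(i)}\mathbb E^{c_{i\alpha}}[-e_{i\alpha}\mid x_i]\Big].\tag{9}$$
By Jensen's inequality $\mathbb E^c\ge\mathbb E$, and the ordinary expectations cancel. So $\nu^*$ minimizes $\Phi$, and (9) equals $\Gamma(\nu)$.

**Lemma 1 (Growth).** For a bounded instance, $\Gamma(\nu)\ge K^{-1}\sum_{i,\alpha}\min(1,\|e_{i\alpha}\|^2)$.

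**Proof:** For $c\le1$ we have $\mathbb E^c\ge\mathbb E^1$. Suppose $X$ has mean zero and all its atoms have probability at least $1/K$. Some atom has $|X|\ge\|X\|/2$, so
$$\mathbb E^1[X]=\ln\big(1+\mathbb E[e^X-1-X]\big)\ge\min(1,\|X\|^2)/K.$$
In (9), replace $\mathbb E^{c_i}$ by $\mathbb E$ and subtract the ordinary expectations. Edge $\alpha$ then contributes at least $K^{-1}\min(1,A_0^2+A_i^2+A_j^2)$, where
$$A_0=\|e_{i\alpha}+e_{j\alpha}\|,\quad A_i=\max_{x_i}\|e_{i\alpha}(x_i,\cdot)\|,\quad A_j=\max_{x_j}\|e_{j\alpha}(\cdot,x_j)\|.$$
Changing $x_j$ moves $e_{i\alpha}$ by at most $A_i$. Changing $x_i$ moves it by at most $A_0+A_j$. Thus $\|e_{i\alpha}\|\le A_0+A_i+A_j$, and the same holds for $e_{j\alpha}$. ∎

Every instance is bounded for some values of the parameters. So $\nu^*$ is always the unique minimizer modulo constants, and it is therefore a fixed point of every update.

Let $\Phi_i$ be the term of node $i$ in (4). It depends only on the messages of $i$.

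**Lemma 2 (Progress).** Let an update of node $i$ change the edge beliefs from $b_\alpha$ to $b'_\alpha$. Then $(-b'_\alpha)_{\alpha\in N(i)}$ is a subgradient of $\Phi_i$ at the new messages, and $\Phi$ decreases by at least $2\sum_{\alpha\in N(i)}c_\alpha\mathrm{TV}(b'_\alpha,b_\alpha)^2$.

**Proof:** By (3), the new messages and beliefs satisfy (8) at node $i$, with $v_{i\alpha}=\mu_{i\alpha}-c_\alpha u_i$. The Jensen argument above gives the subgradient inequality. By that inequality, $\Phi_i$ decreases by at least $\sum_\alpha\langle b'_\alpha,\nu'_{i\alpha}-\nu_{i\alpha}\rangle$. The term of edge $\alpha$ decreases by exactly
$$c_\alpha\mathrm{KL}(b'_\alpha\|b_\alpha)-\langle b'_\alpha,\nu'_{i\alpha}-\nu_{i\alpha}\rangle.$$
Add these and apply Pinsker's inequality. ∎

## Appendix B. The Message Recursion

We first reduce the array-valued messages to functions of one variable. We use the identity
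$$1-\omega_\alpha=\frac{c_\alpha\rho_\alpha}{\hat c_{i\alpha}\hat c_{j\alpha}}.\tag{10}$$

**Lemma 3.** The $t$-th update of node $i$ in Algorithm 1 produces
$$\nu_{i\alpha}=-\kappa_{i\alpha}r^t_{i\alpha}\theta_\alpha+a^t_{i\alpha}(x_i)-\kappa_{i\alpha}a_{j\alpha}(x_j),\tag{11}$$
where $a_{j\alpha}$ is the latest function computed by $j$ and $a^0=0$. The scalars are
$$r^t_{i\alpha}=\begin{cases}(\hat c_{i\alpha}+c_{j\alpha}\omega_\alpha^{t-1})/\rho_\alpha&\text{if }i\text{ precedes }j,\\ \hat c_{i\alpha}(1-\omega_\alpha^t)/\rho_\alpha&\text{if }j\text{ precedes }i.\end{cases}\tag{12}$$
With $M^t_{i\alpha}=\operatorname{smax}^{\hat c_{i\alpha}}_{x_j}(r^t_{i\alpha}\theta_\alpha+a_{j\alpha})$, the functions satisfy
$$a^t_{i\alpha}=\kappa_{j\alpha}a^{t-1}_{i\alpha}+c_\alpha u_i^t-(1-\kappa_{i\alpha})M^t_{i\alpha},\tag{13}$$
$$\hat c_iu_i^t=\theta_i+\sum_{\alpha\in N(i)}\big(M^t_{i\alpha}-\kappa_{j\alpha}a^{t-1}_{i\alpha}\big).\tag{14}$$

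**Proof:** The endpoints of an edge are updated alternately. By induction, just before the $t$-th update of $i$,
$$\theta_\alpha+\nu_{j\alpha}=r^t_{i\alpha}\theta_\alpha+a_{j\alpha}-\kappa_{j\alpha}a^{t-1}_{i\alpha}.$$
Here $r^t_{i\alpha}=1$ if $j$ has not been updated yet. Otherwise $r^t_{i\alpha}=1-\kappa_{j\alpha}r_{j\alpha}$, with the latest $r_{j\alpha}$. Hence $\mu_{i\alpha}=M^t_{i\alpha}-\kappa_{j\alpha}a^{t-1}_{i\alpha}$, and substitution into (3) gives (11), (13) and (14).

The scalars obey $r^{t+1}_{i\alpha}=1-\kappa_{j\alpha}+\omega_\alpha r^t_{i\alpha}$. By (10) the fixed point is $\hat c_{i\alpha}/\rho_\alpha$. The first value is $1$ or $1-\kappa_{j\alpha}$, according to the order. This gives (12). ∎

Note that $0\le r^t_{i\alpha}\le1$ and $\|M^t_{i\alpha}\|\le r^t_{i\alpha}\|\theta_\alpha\|$. By (10) and (12),
$$(1-\kappa_{i\alpha})r^t_{i\alpha}\le c_\alpha/\rho_\alpha+h^t_{i\alpha},\qquad h^t_{i\alpha}\ge0,\qquad\sum_{t\ge1}h^t_{i\alpha}\le1.\tag{15}$$
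Indeed, if $i$ precedes $j$, the geometric part sums to $c_{j\alpha}\hat c_{j\alpha}/\rho_\alpha^2$. If $j$ precedes $i$, we may take $h^t_{i\alpha}=0$.

**Proof of Proposition 1:** Let $i$ be the later endpoint of $\alpha$. After its update, $\ln b_\alpha$ equals $(\theta_\alpha+\nu_{j\alpha})/\hat c_{i\alpha}$ plus a function of $x_i$. By (12) this is $(1-\omega_\alpha^t)\theta_\alpha/\rho_\alpha$ plus functions of one variable. Such functions do not affect log-odds ratios. Compare with (6). ∎

**Lemma 4 (Bounded messages).** Let all degrees be at most $d$ and all weights at least $\gamma$. Fix a node $i$. If $\|\theta_i\|\le A$ and $\|M^t_{i\alpha}\|\le Ar^t_{i\alpha}$ for all $t$ and $\alpha\in N(i)$, then $\|a^t_{i\alpha}\|\le KA$ for all $t$ and $\alpha\in N(i)$. Here $K$ depends only on $d,\gamma$.

**Proof:** Replace each function of $x_i$ by the difference of its values at two fixed labels. Then (13) and (14) become a recursion on vectors indexed by $N(i)$:
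$$a^t=Ta^{t-1}+s^tp-f^t,\qquad T=(I-p\mathbf 1^\top)\Lambda.$$
Here $p_\alpha=c_\alpha/\hat c_i$, $\Lambda=\operatorname{diag}(\kappa_{j\alpha})$, $|s^t|\le(d+1)A$ and $|f^t_\alpha|\le A(c_\alpha/\gamma+h^t_{i\alpha})$.

*The powers of $T$ are bounded.* For a vector $a$, put $z=\Lambda a$ and $z_0=-\mathbf 1^\top z$, so that $Ta=z+pz_0$. Replacing $a$ by $Ta$ replaces $(z,z_0)$ by
$$\big(\Lambda z+\Lambda pz_0,\ \ \mathbf 1^\top(I-\Lambda)z+(1-\mathbf 1^\top\Lambda p)z_0\big).$$
This map is column-stochastic, so it does not increase the $\ell_1$ norm. Hence $\|T^ta\|_1\le2\|a\|_1$.

*The powers of $T$ have bounded variation.* The matrix $T$ is similar to $(I-\sqrt p\sqrt p^\top)\Lambda$, a product of two positive semidefinite matrices. Its eigenvalues are therefore real and nonnegative.

We use the classical Rolle argument for exponential sums. For $\lambda\ge0$, passing from a sequence $x_t$ to $x_{t+1}-\lambda x_t$ loses at most one sign change. For $\lambda>0$ this follows by taking differences of $x_t/\lambda^t$, and for $\lambda=0$ the operation is a shift.

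By the Cayley–Hamilton theorem, at most $d-1$ such operations turn any entry of $T^t(I-T)$ into a geometric sequence with nonnegative ratio. So that entry changes sign at most $d-1$ times. Each entry of $T^t$ thus consists of at most $d$ monotone runs in $[-2,2]$, and
$$\sum_{t\ge0}\big|(T^t(I-T))_{\alpha\beta}\big|\le4d.\tag{16}$$

*The persistent forcing lies in the range of $I-T$.* Let $v$ be the vector with entries $\hat c_{j\alpha}\le1$, and let $\mathbf 1_\alpha$ be a coordinate vector. Eqn. (2) gives
$$p=(I-T)v,\qquad c_\alpha\mathbf 1_\alpha=(I-T)(\hat c_{j\alpha}\mathbf 1_\alpha-c_{j\alpha}v).$$
By (16), the sums $\sum_t\|T^tp\|_1$ and $\sum_t\|T^tc_\alpha\mathbf 1_\alpha\|_1$ are at most $K$. In $a^t=\sum_{l\le t}T^{t-l}(s^lp-f^l)$, these sums control everything except the part of $f$ that is bounded by $Ah$. That part is summable, and the powers of $T$ are bounded. ∎

**Proof of Theorem 1:** Lemma 4 with $A=B$, together with (11), gives $\|e_{i\alpha}\|\le K$ at all times. Lemma 1 then gives $\sum_{i,\alpha}\|e_{i\alpha}\|^2\le K\Gamma$.

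Let $b^{(i)}_\alpha$ be the belief just after the update of $i$ in sweep $t$, and let $b_\alpha$ be the belief at the end of that sweep. By Lemma 2, the arrays $b_\alpha-b^{(i)}_\alpha$ form a subgradient of $\Phi$ at $\nu^t$. Convexity and the Cauchy–Schwarz inequality give
$$\Gamma(\nu^t)\le\sum_{i,\alpha}\Delta^t_\alpha\|e_{i\alpha}\|\le\Big(K\,\Gamma(\nu^t)\sum_\alpha(\Delta_\alpha^t)^2\Big)^{1/2}.$$
Hence
$$\Gamma(\nu^t)\le K\sum_\alpha(\Delta^t_\alpha)^2.\tag{17}$$
Apply Lemma 2 to the later endpoint of each edge. With $c_{\min}=\min_\alpha c_\alpha$, we get
$$\Gamma(\nu^{t-1})-\Gamma(\nu^t)\ge2c_{\min}\sum_\alpha(\Delta_\alpha^t)^2\ge c_{\min}\Gamma(\nu^t)/K.$$
Finally $\Gamma(0)\le Kn$, by (9) and $\|\nu^*_{i\alpha}\|\le K$. ∎

## Appendix C. The Hard Models

Call a node $i\in S$ *light* if $\hat c_i\le8d\tau/\gamma$. Call an edge light if both its endpoints are light.

**Lemma 5.** Suppose the degrees are at most $d$, the weights are fractional and $\tau\le\gamma^2/(16d)$. Then every light node has $\hat c_i\le\gamma/2$. There are at least $(1+\gamma/4)|S|$ light edges, and every maximal matching of $E(S)$ contains at least $|S|/(4d)$ of them.

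**Proof:** The first statement is immediate. By Claim 1(a), at most $\gamma|S|/(4d)$ nodes of $S$ are not light. Also
$$|E(S)|\ge\frac{(1-\tau)|S|}{1-\gamma}\ge(1+\gamma/2)|S|,$$
so a maximal matching has at least $|S|/(2d)$ edges. A node that is not light meets at most $d$ edges, and at most one edge of the matching. ∎

**Proof of Theorem 2:** Implicit constants in this proof depend only on $d,\gamma$. We take $J>0$ sufficiently small in terms of them.

Give the labels $1,2,3,4$ the values $\xi=(1,-1,0,0)$, and fix a maximal matching $\mathcal M$ of $E(S)$. Consider all models whose entries differ by less than $J^5$ from
$$\theta_i^\circ=J^2\,\mathbf 1[x_i=4],\qquad\theta^\circ_\alpha=\begin{cases}J\xi(x_i)\xi(x_j)&\alpha\in\mathcal M,\\0&\alpha\notin\mathcal M.\end{cases}$$
They satisfy $\|\theta_i\|,\|\theta_\alpha\|\le3J$.

For statement 1 we use Birkhoff's theorem [1]. It says that $g\mapsto\ln\sum_{x_j}e^{\theta_\alpha/\rho_\alpha+g}$ has Lipschitz constant $\tanh(L/4)$ for $\|\cdot\|$, where $L\le2\|\theta_\alpha\|/\rho_\alpha$ is the largest log-odds ratio of the kernel. The function $\ln b_j-y_{j\alpha}$ in (5) is $d$-Lipschitz in the largest message error. So sum-TRBP contracts by the factor $3Jd/(2\gamma)\le1/2$. This is the usual weak-coupling argument; see [11].

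For statement 2, fix a representation, an order and $t\ge1$ with $\tau t\le J^5$. Lemma 5 applies. Take a light edge $\alpha=\{i,j\}\in\mathcal M$, with its endpoints named so that $\hat c_{j\alpha}\ge\rho_\alpha/2$.

We have $\hat c_{j\alpha}\le1-\gamma$ and $c_i\le\gamma/2$. By (2) there is therefore a second edge $\beta=\{i,k\}$ with $\hat c_{k\beta}\ge\gamma/(2d)$. It is not in $\mathcal M$. Since $i$ is light,
$$c_\alpha,\quad c_\beta,\quad1-\kappa_{j\alpha},\quad1-\kappa_{k\beta}\quad\text{are all }O(\tau).\tag{18}$$

We claim that after sweep $t$,
$$\max(\|e_{i\alpha}\|,\|e_{i\beta}\|)>J^5.\tag{19}$$
Different edges of $\mathcal M$ give different nodes $i$. So (19), with Lemmas 1 and 5, gives $\Gamma(\nu^t)\ge|S|/K$, and (17) gives the bound on $\Delta^t$.

Suppose that (19) fails. Define
$$P=\sum_{s\le t}(1-\kappa_{i\alpha})M^s_{i\alpha},\qquad\ell(g)=\frac{g(1)+g(2)}2-g(3).$$
We show that $\ell(P)$ must be of order $J^2$, and then that it cannot be.

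*Step 1: an almost conserved quantity.* Let $w=c_\beta/(c_\alpha+c_\beta)$ and $X^s=wa^s_{i\alpha}-(1-w)a^s_{i\beta}$. The terms $u_i^s$ of (13) cancel in $X^s$. By Lemma 4, all the functions $a$ are $O(J)$. Since $\|\theta_\beta\|\le2J^5$, eqns. (13), (15) and (18) give
$$X^t=-wP+O(J^5).$$

*Step 2: its value near the optimum.* By (6) and (7),
$$\nu^*_{i\alpha}=-\frac{c_{i\alpha}}{\rho_\alpha}\theta_\alpha+\hat c_{j\alpha}(\ln b^*_i-y_{i\alpha})-c_{i\alpha}(\ln b_j^*-y_{j\alpha}).\tag{20}$$
Compare this with (11) at $x_j=3$, where $\theta_\alpha=O(J^5)$. We get $a^t_{i\alpha}=\hat c_{j\alpha}(\ln b_i^*-y_{i\alpha})+O(J^5)$. In the same way $a^t_{i\beta}=\hat c_{k\beta}\ln b_i^*+O(J^5)$, because $y_{i\beta}=O(J^5)$. With $\lambda=w\hat c_{j\alpha}-(1-w)\hat c_{k\beta}$, Step 1 yields
$$\lambda\ln b_i^*=w(\hat c_{j\alpha}y_{i\alpha}-P)+O(J^5).\tag{21}$$

Up to $O(J^5)$, the pairwise potentials do not distinguish the labels 3 and 4. So the values of $y_{i\alpha}$ at these two labels differ by $O(J^5)$, and by (15) the same holds for $P$. The values of $\ln b_i^*$ differ by $J^2+O(J^5)$. Hence $\lambda=O(J^3)$.

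Since $w(\hat c_{j\alpha}+\hat c_{k\beta})=\hat c_{k\beta}+\lambda$, it follows that $w\ge\gamma/(8d)$. Eqn. (21) now gives $P=\hat c_{j\alpha}y_{i\alpha}+O(J^3)$.

Let $x,x'$ be independent labels with law proportional to $b_j^*e^{-y_{j\alpha}}$. This law is bounded below. By (5),
$$\ell(y_{i\alpha})=\tfrac12\ln\mathbb E_{x,x'}\cosh\frac{J(\xi(x)-\xi(x'))}{\rho_\alpha}+O(J^5)=\Theta(J^2).$$
We conclude that
$$\ell(P)=\Theta(J^2).\tag{22}$$

*Step 3: the case where $j$ precedes $i$.* Here (15) holds with $h=0$, so $P=O(\tau t)=O(J^5)$. This contradicts (22).

*Step 4: the case where $i$ precedes $j$.* We first show that $a^s_{j\alpha}=O(J^2)$ for all $s$. We have $\hat c_{j\alpha}\ge\gamma/2$ and $a_{i\alpha}=O(J)$. So the law $\pi\propto\exp(a_{i\alpha}/\hat c_{j\alpha})$ has $\mathbb E_\pi\xi=O(J)$. Up to a constant,
$$M^s_{j\alpha}=\hat c_{j\alpha}\ln\mathbb E_\pi\exp\big(r^s_{j\alpha}\theta_\alpha/\hat c_{j\alpha}\big),$$
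and a second-order expansion shows that this is $O(r^s_{j\alpha}J^2)$. The other edges at $j$ are not in $\mathcal M$, and $\theta_j=O(J^2)$. Lemma 4 therefore applies at $j$ with $A=O(J^2)$.

Next we show that $\omega_\alpha^t\le1/2$. We have $\kappa_{i\alpha}r^t_{i\alpha}=1-r^t_{j\alpha}$. By (11), (12) and (20), $e_{i\alpha}$ equals $-(\hat c_{j\alpha}/\rho_\alpha)\omega_\alpha^t\theta_\alpha$ plus functions of one variable. Taking the alternating sum of its four entries on $\{1,2\}^2$ gives $\omega_\alpha^tJ=O(J^5)$.

Let $t_0\le t$ be the least positive integer with $\omega_\alpha^{t_0}\le1/2$. For $s\le t_0$ we have $r^s_{i\alpha}\ge\omega_\alpha^{s-1}>1/2$. Bound $M^s_{i\alpha}(1)$ and $M^s_{i\alpha}(2)$ below by the term $x_j=x_i$. Bound $M^s_{i\alpha}(3)$ above by its largest term plus $\hat c_{i\alpha}\ln4$. This gives
$$\ell(M^s_{i\alpha})\ge r^s_{i\alpha}J-O(J^2)-\hat c_{i\alpha}\ln4\ge\tfrac12J\omega_\alpha^{s-1}-\hat c_{i\alpha}\ln4.$$
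For $s>t_0$ we use $\ell(M^s_{i\alpha})\ge-2J^5r^s_{i\alpha}$. This holds because, with $\theta^\circ_\alpha$ in place of $\theta_\alpha$, the soft maximum is a convex function of $\xi(x_i)$.

Sum over $s$ and use (10), (15) and (18):
$$\ell(P)\ge\frac J2\cdot\frac{1-\kappa_{i\alpha}}{1-\omega_\alpha}(1-\omega_\alpha^{t_0})-tc_\alpha\ln4-O(J^5)\ge\frac J8-O(J^5).$$
In the last step, $(1-\kappa_{i\alpha})/(1-\omega_\alpha)=\hat c_{j\alpha}/\rho_\alpha\ge1/2$. For small $J$ this contradicts (22), which proves (19). ∎

## Appendix D. The Slow Directions

Let $F$ be a set of edges, and let $V(F)$ be the set of their endpoints. Name the endpoints of each $\alpha=\{i,j\}\in F$ so that $c_{i\alpha}\ge c_{j\alpha}$. Choose functions $g_\alpha(x_j)$ with mean zero under $b_j^*$, and put
$$e_{i\alpha}=g_\alpha,\qquad e_{j\alpha}=-g_\alpha.$$
Set $e=0$ on all other edges. Let $\mathcal E(F)$ be the space of such perturbations that satisfy
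$$\sum_{\alpha\in N(k)}\mathbb E[e_{k\alpha}\mid x_k]=0\qquad\text{for all }k\in V(F).\tag{23}$$
The left side has mean zero, so each node imposes at most $q-1$ conditions. Hence
$$\dim\mathcal E(F)\ge(q-1)(|F|-|V(F)|).\tag{24}$$

### A. The asymptotic rate

**Proof of Theorem 3:** Differentiating (3) at $\nu^*$ gives the linear update
$$e_{i\alpha}\leftarrow\frac{c_\alpha}{\hat c_i}\sum_{\beta=\{i,k\}}\mathbb E[e_{k\beta}|x_i]-(1-\kappa_{i\alpha})\mathbb E[e_{j\alpha}|x_i]-\kappa_{i\alpha}e_{j\alpha}.\tag{25}$$
For fixed $b^*$ this is continuous in the coefficients. Below we use only $\sum_\alpha c_\alpha\le\sigma$, which follows from Claim 1(a), and $c_\alpha+c_{i\alpha}+c_{j\alpha}\ge\rho_\alpha$. Both remain true when all $c_i$ and $c_{i\alpha}$ are increased slightly. Since the spectral radius is continuous, we may assume that all coefficients are positive.

Consider the quadratic form
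$$Q(e)=\sum_\alpha\frac{\operatorname{Var}(e_{i\alpha}+e_{j\alpha})}{c_\alpha}+\sum_i\frac{\operatorname{Var}\big(\sum_\alpha\mathbb E[e_{i\alpha}|x_i]\big)}{c_i}+\sum_{i,\alpha}\frac{\mathbb E\operatorname{Var}(e_{i\alpha}|x_i)}{c_{i\alpha}}.$$
It is positive definite on the space of messages modulo constants, which has dimension $2m(q^2-1)$. Eqn. (25) is the exact minimization of $Q$ over the messages of node $i$. To see this, split each array into its conditional mean given $x_i$ and the orthogonal remainder, and minimize the two parts separately.

A linearized sweep is therefore a block Gauss–Seidel step. Write $Q=D+L+L^\top$, with $D$ block diagonal and $L$ strictly block lower triangular. The Jacobian is $\mathcal J=I-(D+L)^{-1}Q$. Since $Q$ is symmetric,
$$\operatorname{tr}(I-\mathcal J)^{-1}=\operatorname{tr}\big(Q^{-1}(D+L)\big)=\tfrac12\operatorname{tr}\big(Q^{-1}(Q+D)\big).\tag{26}$$
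The right side does not depend on the order of the nodes.

Let $F=\{\alpha:c_\alpha\le2\sigma/(m-n)\}$. At most $(m-n)/2$ edges lie outside $F$, so (24) gives $\dim\mathcal E(F)\ge(q-1)(m-n)/2$. On $\mathcal E(F)$ the first two sums in $Q$ vanish, and
$$Q(e)\le\sum_{\alpha\in F}\frac{\operatorname{Var}g_\alpha}{c_{i\alpha}},\qquad D(e)\ge\sum_{\alpha\in F}\frac{2\operatorname{Var}g_\alpha}{c_\alpha}.$$
Because $c_\alpha+2c_{i\alpha}\ge\rho_\alpha$, on this space
$$Q+D\ge\frac{(m-n)\min_\alpha\rho_\alpha}{2\sigma}\,Q.$$
All eigenvalues of $Q^{-1}(Q+D)$ are positive. The min-max principle and (26) therefore give
$$\operatorname{tr}(I-\mathcal J)^{-1}\ge\frac{(q-1)(m-n)^2\min_\alpha\rho_\alpha}{8\sigma}.$$
We may assume $R<1$, as otherwise there is nothing to prove. Then the left side is at most $2m(q^2-1)/(1-R)$, and the theorem follows. ∎

### B. Arbitrary schedules

**Proof of Theorem 4:** Let $F$ be the set of light edges. By Lemma 5 and (24), $\dim\mathcal E(F)\ge(q-1)\gamma|S|/4$. For $\zeta>0$, let $e^0$ be a vertex of the polytope
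$$\{e\in\mathcal E(F):\ |g_\alpha(x)-g_\alpha(1)|\le\zeta\ \text{ for all }\alpha\in F,\ x=2,\dots,q\}.$$
At least $\dim\mathcal E(F)$ of the constraints are tight at a vertex. So at least $\gamma|S|/4$ edges have $\|g_\alpha\|\ge\zeta$, and all edges have $\|g_\alpha\|\le2\zeta$. Put $\nu^0=\nu^*+e^0$.

For $\alpha\in F$ we have $c_{i\alpha}\ge(\rho_\alpha-c_\alpha)/2\ge\gamma/4$. Hoeffding's lemma gives
$$\mathbb E^{c_{i\alpha}}[-e^0_{i\alpha}|x_i]\le-\mathbb E[e^0_{i\alpha}|x_i]+\|g_\alpha\|^2/(2\gamma).$$
At the other endpoint there is no error term, since $e^0_{j\alpha}$ is a function of $x_j$. The edge terms of (9) vanish, and the conditional means cancel by (23). Hence
$$0<\Gamma(\nu^0)\le K|S|\zeta^2.$$

Updates never increase $\Gamma$. By Lemma 1, for small enough $\zeta$ every later iterate has $\|e_{i\alpha}\|\le\min_\beta c_\beta$. All its edge beliefs then have entries at least $1/K$.

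Suppose the $s$-th update is at node $k$ and decreases $\Phi$ by $\delta_s$. It changes $\nu_{k\alpha}$ by $c_\alpha\ln(b'_\alpha/b_\alpha)$. For $\alpha\in F$, Lemma 2 bounds the size of this change by
$$Kc_\alpha\mathrm{TV}(b_\alpha',b_\alpha)\le K\sqrt{c_\alpha\delta_s}\le K\sqrt{\tau\delta_s}.$$
Each update changes at most $d$ messages, and $\sum_s\delta_s\le\Gamma(\nu^0)$. After $N$ updates, the total movement of the messages on $F$ is thus at most
$$K\sqrt{\tau N\,\Gamma(\nu^0)}\le K\zeta\sqrt{\tau N|S|}.$$
If $N\le|S|/(K'\tau)$ for a large enough constant $K'$, this is at most $\gamma|S|\zeta/16$. Then at most $\gamma|S|/8$ of these messages have moved by $\zeta/2$ or more. So at least $\gamma|S|/8$ messages still have error at least $\zeta/2$. Lemma 1 gives $\Gamma\ge|S|\zeta^2/K\ge\Gamma(\nu^0)/K$. ∎
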